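\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tW}{\widetilde W}
\newcommand{\tD}{\widetilde D}
\newcommand{\ts}{\widetilde\sigma}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{\textbf{Linear-Quadratic Large-Population Problem with a Published State Average: A Sharp Threshold in the Inter-Bank Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the large-population problem of Li, Nie and Wu, each agent sees only one of the two Brownian motions that drive its state. This paper asks how often the state average can be made public before the decentralized strategies lose their $\varepsilon$-Nash property. We treat the scalar inter-bank model, with constant coefficients, a convex control constraint, and an unobserved diffusion term that may depend on the control but not on the state. The average of the $N$ states is published at $M$ equally spaced dates. We assume a solution of the consistency condition system and nondegeneracy conditions, one of which is that the observed diffusion term depends on the state. Then the Nash error tends to zero if and only if $M/N\to0$. If $M/N\to\infty$, it tends to the whole value of full information. When the control is unconstrained and the unobserved noise is additive, we compute the limiting error against centralized deviations for $M$ proportional to $N$, through a fixed point equation of Marchenko--Pastur type. In that case we also construct centralized strategies which form an $O(N^{-1/4})$-Nash equilibrium for every $M$.
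\end{abstract}

\section{Introduction}
Mean-field game (MFG) theory, founded by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, replaces the state average of a large population by a limit that is computed off-line. The resulting strategies ignore the realized average, and one expects that little can be gained by watching it. For agents who observe their own states this is known. For instance, with bounded coefficients and additive noise, Lacker \cite[Theorem 2.11]{La} gives conditions under which MFG strategies are approximately Nash against deviations that use all the states.

Under partial information, the average might also tell an agent something about itself. MFGs in which agents rely on a sub-filtration or on noisy signals were studied by Huang and Wang \cite{HW}, \c{S}en and Caines \cite{SC}, Saldi, Ba\c{s}ar and Raginsky \cite{SBR}, and Firoozi and Caines \cite{FC}. The work closest to ours is Li, Nie and Wu \cite{LNW}, where the diffusion depends on state and control, and the control is constrained as in Hu, Huang and Li \cite{HHL}. Their agent $i$ is driven by $(W_i,\tW_i)$ and observes $W_i$. They build decentralized strategies from a consistency condition (CC) system, and prove that a deviating agent gains at most $O(N^{-1/2})$ even if it is shown $W_1,\dots,W_N$. The state average, which every agent tries to track, is not part of this information. In their motivating example it is natural to add it.

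\begin{example}[Inter-bank model with a published average]\label{ex}
In the extension of the model of Carmona, Fouque and Sun \cite{CFS} given in \cite[Example 1.1]{LNW}, the log-reserve of bank $i$ satisfies, after renaming constants,
\begin{equation}\label{state}
dx_i=(Ax_i+Bu_i+Fx^{(N)}+b)dt+(Cx_i+Du_i+\sigma)dW_i+(\tD u_i+\ts)d\tW_i,\qquad x_i(0)=x.
\end{equation}
Here $x^{(N)}=\frac1N\sum_jx_j$, and $u_i$ is the rate of borrowing from the central bank. Bank $i$ minimizes
\begin{equation}\label{cost}
\mathcal J_i=\frac12\E\Big\{\int_0^T\big[Q(x_i-x^{(N)})^2+Ru_i^2\big]dt+G\big(x_i(T)-x^{(N)}(T)\big)^2\Big\}.
\end{equation}
Suppose that the central bank publishes $x^{(N)}$ at $M$ equally spaced dates. For which $M$ do the strategies of \cite{LNW} remain approximately Nash?
\end{example}

Since $x^{(N)}$ has a deterministic limit, one may guess that $M$ does not matter. However, the covariation of $Nx^{(N)}$ with $W_i$ is $\int(Cx_i+Du_i+\sigma)dt$. If $C\ne0$, continuous publication therefore reveals $x_i$ to bank $i$, however large $N$ is. This effect of state-dependent noise is familiar in filtering; see Crisan, Kouritzin and Xiong \cite{CKX}. With $M$ releases, the sample covariation has an error of order $\sqrt{N/M}$, which suggests a transition at $M\asymp N$. Two things are harder to see. One must rule out every other use of the releases when $M\ll N$, including probing them with one's own control. One must also find the best use of them when $M\asymp N$.

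Our contributions, all for the model \eqref{state}--\eqref{cost}, are the following.
\begin{itemize}
\item For any convex constraint and any solution of the CC system satisfying the nondegeneracy conditions (H2)--(H3) below, the Nash error vanishes if and only if $M/N\to0$. If $M/N\to\infty$, a deviating agent asymptotically attains the full information cost. Both statements hold whether or not it sees the other agents' $W_j$ (Theorem \ref{threshold}).
\item Without constraint, and with $\tD=0$ and $C\ts\ne0$, we find the exact limit of the error against centralized deviations when $M\asymp N$ (Theorem \ref{critical}). It is determined by a fixed point equation, which we solve by contraction (Theorem \ref{wellposed}).
\item In the same case, we modify the strategies so that they form an $O(N^{-1/4})$-Nash equilibrium uniformly in $M$. The modified strategies are centralized (Theorem \ref{restored}).
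\end{itemize}
Several tools come from communication theory. The entropy computation in Lemma \ref{entropy} is of the kind used for Gaussian channels with feedback \cite{CP}. Our fixed point equation is a dynamic form of the formula of Tse and Hanly \cite{TH} for multiuser receivers, with the increments of $W_j$ as the signature of user $j$. We derive it by the resolvent method of \cite{MP,SB}, and solve it by a scaling argument in the spirit of Yates \cite{Ya}. Random matrix methods were applied to Kalman filters by Vakili and Hassibi \cite{VH}. In our problem the signatures also drive the signals to be estimated, and the signals interact.

Section \ref{sec2} formulates the problem. Section \ref{sec3} treats the constrained case, the unconstrained case and the fixed point equation, in this order. Section \ref{sec4} returns to Example \ref{ex}, and Section \ref{sec5} concludes. Appendix \ref{app} contains the random matrix argument.

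\section{Problem Formulation}\label{sec2}
Let $W_i,\tW_i$, $i\ge1$, be independent one-dimensional Brownian motions, and let $N\ge2$. The augmented filtrations $\mathcal F$, $\mathcal F^i$, $\mathcal G$ and $\mathcal G^i$ are generated by $(W_j,\tW_j)_{j\le N}$, $(W_i,\tW_i)$, $W=(W_1,\dots,W_N)$ and $W_i$, respectively. ``Given $W$'' means given $\mathcal G_T$. We write $\|f\|^2=\E\int_0^T|f|^2dt$, $y^{(N)}=\frac1N\sum_jy_j$, and $|\cdot|_{HS}$ for the Hilbert--Schmidt norm. The projection of $y\in\R$ onto $[-\lambda,\lambda]$ is denoted by $\pi_\lambda(y)$.

All coefficients in \eqref{state}--\eqref{cost} are real constants, with $Q,G\ge0$ and $R>0$. Let $\Gamma\subseteq\R$ be a nonempty closed interval. A \emph{control} is a $\Gamma$-valued $\mathcal F$-progressive process with $\|u\|<\infty$. Put
\[
h=\frac TM,\qquad t_k=kh,\qquad I_k=(t_{k-1},t_k],\qquad \kappa_N=\frac1{Nh}=\frac M{NT}.
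\]
The numbers $x^{(N)}(t_k)$, $1\le k\le M$, are the \emph{releases}. Limits are taken along any sequence of pairs $(N,M)$ with $N\to\infty$. Constants $K$ do not depend on $N$ or $M$.

\begin{definition}
A \emph{centralized strategy} of agent $i$ is a $\Gamma$-valued measurable rule that determines $u_i(t)$ from $(W(s))_{s\le t}$ and the releases with $t_k<t$. It is \emph{decentralized} if it uses $W$ only through $W_i$. Given the strategies, \eqref{state} is solved successively on $I_1,I_2,\dots$, and we admit only deviations that produce controls. A profile is an \emph{$\varepsilon$-Nash equilibrium} if no agent can lower its cost by more than $\varepsilon$ with a centralized strategy while the others keep their rules.
\end{definition}

For a deterministic continuous function $l$ and a control $u$, the limiting problem of agent $1$ is given by
\begin{gather}
dz^u=(Az^u+Bu+Fl+b)dt+(Cz^u+Du+\sigma)dW_1+(\tD u+\ts)d\tW_1,\qquad z^u(0)=x,\label{limit}\\
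J(u)=\frac12\E\Big\{\int_0^T\big[Q(z^u-l)^2+Ru^2\big]dt+G\big(z^u(T)-l(T)\big)^2\Big\}.\notag
\end{gather}
Our standing assumption is that the CC system has a solution.

\smallskip
\noindent(H1) There are $l$ and a minimizer $\bar u_1$ of $J$ among $\mathcal G^1$-adapted controls such that $\bar z_1=z^{\bar u_1}$ has mean $l$.
\smallskip

We fix such a pair. Let $(\bar u_j,\bar z_j)$ be the copy of $(\bar u_1,\bar z_1)$ driven by $(W_j,\tW_j)$, and put $\eta_j=\tD\bar u_j+\ts$. The following conditions are used only where stated.

\smallskip
\noindent(H2) $\operatorname{ess\,inf}_{t\in[0,T]}\E|\eta_1(t)|>0$.

\noindent(H3) $C\ne0$, $B+CD\ne0$, $Q+G>0$, and $\{\bar u_1\in\operatorname{int}\Gamma,\ \eta_1\ne0\}$ has positive $dt\otimes d\mathbb P$-measure.

\begin{remark}\label{H1}
By \cite[Theorem 3.3]{LNW}, (H1) holds if $4A<-2|F|-6C^2$ and $|B|,|D|,|\tD|,R^{-1}$ are small enough. By \cite[Theorems 3.5 and 3.7]{LNW}, it holds whenever $\Gamma=\R$ and $\tD=0$.
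\end{remark}

\noindent\textbf{Problem (PA).} Find the asymptotic behavior of the Nash errors
\[
\varepsilon_N^c=\sup_{u\ \mathrm{centralized}}\big[\mathcal J_1(\bar u_1,\bar u_{-1})-\mathcal J_1(u,\bar u_{-1})\big],\qquad
\varepsilon_N^d=\sup_{u\ \mathrm{decentralized}}\big[\mathcal J_1(\bar u_1,\bar u_{-1})-\mathcal J_1(u,\bar u_{-1})\big].
\]
Clearly $0\le\varepsilon_N^d\le\varepsilon_N^c$, and by symmetry it suffices to consider agent $1$. Let $V_p=J(\bar u_1)$ be the partial information cost, and let the full information cost $V_f$ be the infimum of $J$ over $\mathcal F^1$-adapted controls. Conditioning on $\mathcal F^1_T$ and using Jensen's inequality, we have $J(u)\ge V_f$ for every control $u$.

\section{$\varepsilon$-Nash Equilibrium for Problem (PA)}\label{sec3}
The first estimate follows \cite[Lemmas 3.1--3.4]{LNW}, but allows every control to use the whole filtration $\mathcal F$. In the lemmas below, $K_0$ is any fixed constant, and $K$ may depend on it.

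\begin{lemma}\label{approx}
Let $1\le\lambda\le\sqrt N$. Suppose that agent $1$ uses a control $u$ with $\|u\|\le K_0$, and that agents $j\ge2$ use controls $\bar u_j+v_j$ with $|v_j|\le2\lambda$ and $|\sum_{j\ge2}v_j|\le2\lambda$. Then
\[
\sup_t\E\big(|x^{(N)}-l|^2+|x_1-z^u|^2\big)\le K\lambda^2/N,\qquad|\mathcal J_1-J(u)|\le K\lambda/\sqrt N.
\]
If all $v_j$ vanish, then also $\sup_t\E|x_j-\bar z_j|^2\le K/N$ for $j\ge2$.
\end{lemma}
\begin{proof}
Gronwall's inequality gives $\frac1N\sum_j\E x_j^2\le K\lambda^2$. So the martingale part of $x^{(N)}-l$ has second moment at most $K\lambda^2/N$. Its drift is $(A+F)(x^{(N)}-l)+B(u^{(N)}-\E\bar u_1)$, and $\|u^{(N)}-\E\bar u_1\|^2\le K/N$ because the $\bar u_j$ are i.i.d. This bounds $x^{(N)}-l$. The process $x_1-z^u$, and $x_j-\bar z_j$ when $v_j=0$, solve linear equations forced only by $F(x^{(N)}-l)$. The cost estimate follows from the Cauchy--Schwarz inequality.
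\end{proof}

Both $\mathcal J_1$ and $J$ are at least $\frac R2\|u\|^2$. Hence, for a large $K_0$ and for either Nash error,
\begin{equation}\label{reduce}
\varepsilon_N=\sup_u\,[V_p-J(u)]+O(N^{-1/2}),
\end{equation}
where $u$ runs over the controls with $\|u\|\le K_0$ produced by the corresponding deviations.

\subsection{Control Constrained Case: The Threshold}
In this subsection $\Gamma$ is arbitrary, and agents $j\ge2$ use $\bar u_j$. Let $\check z^u$ solve \eqref{limit} with the $d\tW_1$ term deleted. Agent $1$ can compute this process. The hidden part $e^u=z^u-\check z^u$ satisfies
\[
de^u=Ae^udt+Ce^udW_1+(\tD u+\ts)d\tW_1,\qquad e^u(0)=0.
\]
Write $e_1=e^{\bar u_1}$, and $e_j$ for its copies. With $\mathcal E(t)=\exp\{(A-C^2/2)t+CW_1(t)\}$,
\begin{equation}\label{e}
e_1(t)=\mathcal E(t)\int_0^t\mathcal E(s)^{-1}\eta_1(s)\,d\tW_1(s).
\end{equation}
Thus $e_1$ is a centered Gaussian process given $W$. We first show that a deviation pays only through its correlation with $e_1$.

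\begin{lemma}\label{expand}
Let $\dot P_0+(2A+C^2)P_0+Q=0$, $P_0(T)=G$, and $L=(B+CD)P_0$. There is a $\mathcal G^1$-adapted process $g$, with $\|g\|<\infty$ and $g\cdot(v-\bar u_1)\ge0$ for all $v\in\Gamma$ almost everywhere, such that every control $u=\bar u_1+w$ satisfies
\[
J(u)-V_p=\E\int_0^T(g+Le_1)w\,dt+\mathcal Q(w),\qquad\frac R2\|w\|^2\le\mathcal Q(w)\le K\|w\|^2.
\]
\end{lemma}
\begin{proof}
The variation $y=z^u-\bar z_1$ solves $dy=(Ay+Bw)dt+(Cy+Dw)dW_1+\tD w\,d\tW_1$, $y(0)=0$. The quadratic part of $J(u)-V_p$ is $\mathcal Q(w)=\frac12\E\{\int_0^T(Qy^2+Rw^2)dt+Gy(T)^2\}$. For the linear part, write $\bar z_1=\check z+e_1$ with $\check z=\check z^{\bar u_1}$. Let $(p,q)$ be the $\mathcal G^1$-adapted solution of
\[
dp=-[Ap+Cq+Q(\check z-l)]dt+q\,dW_1,\qquad p(T)=G(\check z(T)-l(T)).
\]
It\^o's formula for $(p+P_0e_1)y$ gives
\[
\E\Big\{\int_0^TQ(\bar z_1-l)y\,dt+G(\bar z_1(T)-l(T))y(T)\Big\}=\E\int_0^T(Bp+Dq+P_0\tD\eta_1+Le_1)w\,dt.
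\]
This is the expansion with $g=R\bar u_1+Bp+Dq+P_0\tD\eta_1$. If $w$ is $\mathcal G^1$-adapted, then $\E[e_1w]=0$, so optimality of $\bar u_1$ gives $\E\int_0^Tgw\,dt\ge0$. Taking $w=v-\bar u_1$ on an arbitrary $\mathcal G^1$-progressive set and $w=0$ elsewhere, with $v$ in a countable dense subset of $\Gamma$, gives the pointwise inequality.
\end{proof}

Next we describe what the releases contain. The \emph{response} to an input $df=(df_j)_{j\le N}$ is the solution of
\[
dy_j=(Ay_j+Fy^{(N)})dt+Cy_jdW_j+df_j,\qquad y(0)=0.
\]
The drift matrix has norm at most $|A|+|F|$, so the usual $L^2$ estimates for the Euclidean norm $|y|$ hold uniformly in $N$. All our inputs have zero covariation with $W$. Thus $y(t)=\Phi(t)\int_0^t\Phi^{-1}df$ for a $\mathcal G$-adapted fundamental matrix $\Phi$. Summing over $j$, and putting $\beta(s)=e^{(A+F)(t_k-s)}$ on $I_k$, we get
\begin{equation}\label{Delta}
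\Delta_ky:=\frac1{\sqrt{Nh}}\sum_j\big[y_j(t_k)-e^{(A+F)h}y_j(t_{k-1})\big]=\frac1{\sqrt{Nh}}\sum_j\int_{I_k}\beta\,(Cy_jdW_j+df_j).
\end{equation}

Let agent $1$ use a centralized strategy that produces the control $u$. The state vector equals $X^0+X^1+X^2$, where $X^0$ solves \eqref{state} with all $d\tW_j$ terms deleted, $X^1$ is the response to $1_{j=1}(\tD u+\ts)d\tW_1$, and $X^2$ is the response to $1_{j\ge2}\eta_jd\tW_j$. Define vectors in $\R^M$ by
\[
\theta_k=\Delta_kX^1,\qquad\zeta_k=\Delta_kX^2,\qquad Z=\theta+\zeta.
\]
Then
\begin{equation}\label{release}
Nx^{(N)}(t_k)=\sum_jX^0_j(t_k)+\sqrt{Nh}\sum_{n\le k}e^{(A+F)(t_k-t_n)}Z_n.
\end{equation}
By induction on $k$, the processes $u$ and $X^0$ on $[0,t_k]$ are determined by $W$ and $Z_1,\dots,Z_{k-1}$. Consequently $\theta_k$ is a measurable function of $(W,\tW_1,Z_1,\dots,Z_{k-1})$. Given $W$, the vector $\zeta$ is centered Gaussian and independent of $\tW_1$.

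\begin{lemma}\label{entropy}
Let \textup{(H2)} hold. For every centralized deviation with $\|u\|\le K_0$,
\[
\E\,d_{TV}\big(\operatorname{Law}(Z\mid W,\tW_1),\operatorname{Law}(\zeta\mid W)\big)\le K\sqrt{\kappa_N}.
\]
\end{lemma}
\begin{proof}
We may assume $\kappa_N\le1$. We first bound $\Sigma=\operatorname{Cov}(\zeta\mid W)$ from below. Put
\[
\xi_n=\frac1{\sqrt{Nh}}\sum_{j\ge2}\int_{I_n}\operatorname{sgn}(\eta_j)\,d\tW_j,\qquad\Xi=\E[\zeta\xi^\top\mid W].
\]
Since $\operatorname{Cov}(\xi\mid W)\le I$, the Cauchy--Schwarz inequality gives $\Sigma\ge\Xi\Xi^\top$. Let $y^n$ be the response to $1_{j\ge2}1_{I_n}|\eta_j|dt$. The representation through $\Phi$ shows that $\E[X^2(t)\xi_n\mid W]=y^n(t)/\sqrt{Nh}$. So \eqref{Delta} yields
\[
\Xi_{kn}=1_{k=n}d_k+\frac C{Nh}\sum_j\int_{I_k}\beta y_j^n\,dW_j,\qquad d_k=\frac1{Nh}\sum_{j\ge2}\int_{I_k}\beta|\eta_j|\,ds.
\]
We have $\sup_t\E|y^n(t)|^2\le KNh\int_{I_n}\E\eta_1^2ds$. By independence, $\operatorname{Var}d_k\le\frac K{Nh}\int_{I_k}\E\eta_1^2ds$. Summing over $k$ and $n$,
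\[
\E\,|\Xi-\operatorname{diag}(\E d_k)|_{HS}^2\le\frac K{Nh}=K\kappa_N.
\]
By (H2), $\E d_k\ge2c_0$ for a constant $c_0>0$. Markov's inequality now shows that the $\mathcal G_T$-measurable event $\Omega_0=\{\Sigma\ge c_0^2I\}$ has probability at least $1-K\kappa_N$.

Condition on $(W,\tW_1)$ and work on $\Omega_0$. The map $z\mapsto z-\theta(z)$ is a bijection preserving Lebesgue measure, because $\theta_k$ depends only on $z_1,\dots,z_{k-1}$. It sends $Z$ to $\zeta$. So $Z$ has density $n_\Sigma(z-\theta(z))$, where $n_\Sigma$ is the density of $\zeta$. The relative entropy of $Z$ with respect to $\zeta$ is therefore the conditional mean of
\[
\tfrac12\theta^\top\Sigma^{-1}\theta+\theta^\top\Sigma^{-1}\zeta.
\]
Write $\Sigma=UU^\top$ with $U$ lower triangular. Then $(U^{-1}\theta)_k$ is a function of $\zeta_1,\dots,\zeta_{k-1}$, while $(U^{-1}\zeta)_k$ is centered and independent of them. Thus the second term has mean zero. The first is at most $|\theta|^2/(2c_0^2)$, and by \eqref{Delta},
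\[
\E|\theta|^2\le\frac K{Nh}\big(\|X^1\|^2+\|\tD u+\ts\|^2\big)\le K\kappa_N.
\]
Apply Pinsker's inequality on $\Omega_0$, and use $d_{TV}\le1$ on its complement.
\end{proof}

In the opposite direction we use the sample covariation with $W_1$. For a continuous process $S$, put
\[
[S]_N(t)=\sum_{t_k\le t}\big(S(t_k)-S(t_{k-1})\big)\big(W_1(t_k)-W_1(t_{k-1})\big).
\]
The statistic $Y_N=[N(x^{(N)}-l)-\check z^u]_N$ is available to a decentralized strategy.

\begin{lemma}\label{covar}
If $\|u\|\le K_0$, then for all $t\in[0,T]$,
\begin{align}
\E\Big|Y_N(t)-C\int_0^te^uds\Big|&\le Kr_N,\qquad r_N:=\kappa_N^{-1/2}+h^{1/4}+N^{-1/2},\label{Y}\\
\E\Big|\Big[\sum_jX_j^1\Big]_N(t)-C\int_0^te^uds\Big|&\le K(h^{1/4}+N^{-1/2}).\label{Y1}
\end{align}
\end{lemma}
\begin{proof}
Let $dS=\mu\,dt+d\mathcal M$, where $\mathcal M$ is a continuous square integrable martingale with $d\langle\mathcal M,W_1\rangle=\alpha\,dt$. We claim that
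\begin{equation}\label{S}
\E\Big|[S]_N(t)-\int_0^t\alpha\,ds\Big|\le K\sqrt h\,\|\mu\|+Kh^{1/4}(\E\langle\mathcal M\rangle_T)^{1/2}.
\end{equation}
The drift contributes at most $\sqrt{hT}\|\mu\|$, and the last incomplete interval at most $\sqrt h\|\alpha\|$. By the product rule, the rest of the error is the sum over $t_k\le t$ of
\[
\int_{I_k}(\mathcal M-\mathcal M(t_{k-1}))dW_1+\int_{I_k}(W_1-W_1(t_{k-1}))d\mathcal M.
\]
The first sum has second moment at most $h\E\langle\mathcal M\rangle_T$. By the Burkholder--Davis--Gundy inequality, the second has $L^1$ norm at most $K\E[\omega\langle\mathcal M\rangle_T^{1/2}]$, where $\omega=\max_k\sup_{I_k}|W_1-W_1(t_{k-1})|$. Since $\E\omega^4\le KMh^2\le Kh$, \eqref{S} follows.

Now write $N(x^{(N)}-l)-\check z^u=S^0+S^1$, with
\[
S^0=\sum_{j\ge2}(\bar z_j-l),\qquad S^1=x_1-\check z^u-l+\sum_{j\ge2}(x_j-\bar z_j).
\]
The process $S^0$ is a sum of centered i.i.d.\ terms and is independent of $W_1$. Hence $\E[S^0]_N(t)^2\le KNh$. By Lemma \ref{approx}, $S^1$ has $\|\mu\|\le K\sqrt N$, $\E\langle\mathcal M\rangle_T\le K$ and $\alpha=Ce^u+C(x_1-z^u)$. This gives \eqref{Y}. The process $\sum_jX^1_j$ has bounded second moment, $\|\mu\|+\E\langle\mathcal M\rangle_T\le K$, and $\alpha=CX_1^1$. Also $X_1^1-e^u$ is forced only by $\frac FN\sum_jX_j^1$, so $\|X_1^1-e^u\|\le K/N$. This gives \eqref{Y1}.
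\end{proof}

We can now prove the main result.

\begin{theorem}\label{threshold}
Let \textup{(H1)} hold.
\begin{enumerate}
\item[(i)] If \textup{(H2)} holds and $M/N\to0$, then $\varepsilon_N^c\to0$.
\item[(ii)] If \textup{(H3)} holds and $\liminf M/N>0$, then $\liminf\varepsilon_N^d>0$.
\item[(iii)] If $C\ne0$ and $M/N\to\infty$, then $\varepsilon_N^c$ and $\varepsilon_N^d$ both tend to $V_p-V_f$.
\end{enumerate}
In particular, under \textup{(H1)--(H3)}, each Nash error tends to zero if and only if $M/N\to0$.
\end{theorem}
\begin{proof}
(i) The control produced by a deviation is determined by $(W,Z)$. Since $gw\ge0$, Lemma \ref{expand} gives
\begin{equation}\label{gain}
V_p-J(u)\le\frac1{2R}\int_0^TL(t)^2\,\E\big|\E[e_1(t)\mid W,Z]\big|^2dt.
\end{equation}
Fix $t$ and $\lambda>0$, and write $\E[\pi_\lambda(e_1(t))\mid W,Z]=f(W,Z)$ with $|f|\le\lambda$. Given $W$, the variable $e_1(t)$ is symmetric and independent of $\zeta$. It is also determined by $(W,\tW_1)$. Hence, by Lemma \ref{entropy},
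\[
\E f(W,Z)^2=\E\big[\pi_\lambda(e_1(t))\big(f(W,Z)-f(W,\zeta)\big)\big]\le K\lambda^2\sqrt{\kappa_N}.
\]
So \eqref{gain} is at most $K\lambda^2\sqrt{\kappa_N}+K\|e_1-\pi_\lambda(e_1)\|^2$, uniformly over the deviations in \eqref{reduce}. Let $N\to\infty$ and then $\lambda\to\infty$.

(ii) Here $h\to0$. For $\tau\in(0,T)$ and $\delta>0$, let $\chi(t)$ be the indicator of
\[
\{t>\tau,\ [\bar u_1(t)-\delta,\bar u_1(t)+\delta]\subseteq\Gamma\}.
\]
By (H3) we can choose $\tau,\delta$ so that $\int_0^\tau\eta_1^2dt$ and $\int_0^T\chi\,dt$ are both positive with positive probability. Let $\iota=\operatorname{sgn}(C(B+CD))$ and $0<a<\delta$. Consider the decentralized strategy
\[
u=\bar u_1-a\iota\chi\tanh Y_N(\tau).
\]
Since $g=0$ where $\chi=1$, Lemma \ref{expand} gives
\[
V_p-J(u)\ge a\,\E[X\tanh Y_N(\tau)]-Ka^2,\qquad X=\iota\int_0^TL\chi e_1\,dt.
\]
Put $Y=C\int_0^\tau e_1ds$ and $\nu_N=Y_N(\tau)-[\sum_jX_j^1]_N(\tau)$. As $u=\bar u_1$ on $[0,\tau]$, the variable $\nu_N$ is measurable for $\mathcal H=\sigma(W,\tW_2,\dots,\tW_N)$. By Lemma \ref{covar}, $\nu_N$ is bounded in $L^1$, and $Y_N(\tau)-Y-\nu_N\to0$ in $L^1$.

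Given $\mathcal H$, the pair $(X,Y)$ is centered Gaussian. By \eqref{e}, its conditional covariance is
\[
\varrho=|C|\int_\tau^T\!\!\int_0^\tau|L(t)|\chi(t)\,\mathcal E(t)\mathcal E(s)\int_0^s\frac{\eta_1(r)^2}{\mathcal E(r)^2}\,dr\,ds\,dt.
\]
This variable is nonnegative, does not depend on $N$, and is positive with positive probability. Gaussian integration by parts gives
\[
\E[X\tanh(Y+\nu_N)]=\E[\varrho\cosh^{-2}(Y+\nu_N)].
\]
The right side is at least some $c_1>0$, because $Y+\nu_N$ is tight. Thus $\liminf\varepsilon_N^d\ge ac_1-Ka^2$, which is positive for small $a$.

(iii) The upper bound follows from \eqref{reduce} and $J\ge V_f$. For the lower bound, fix $\epsilon>0$. By continuity of $J$, there are a compact interval $\Gamma'\subseteq\Gamma$ and a partition $0=\tau_0<\dots<\tau_n=T$ such that some $\Gamma'$-valued $\mathcal F^1$-adapted step control on this partition costs at most $V_f+\epsilon$. Minimizing over these controls is a discrete-time Markov control problem. Its value functions are convex with quadratic growth, and each one-step criterion is continuous and strictly convex in the action. So it has an optimal control $u^*=\varphi_p(z^{u^*}(\tau_p))$ on $(\tau_p,\tau_{p+1}]$, with $\varphi_p:\R\to\Gamma'$ continuous.

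Now $r_N\to0$. Put $\delta_N=\sqrt{r_N}$. For large $N$, define a decentralized strategy recursively by $u=\varphi_p(\hat z_p)$ on $(\tau_p,\tau_{p+1}]$, where $\hat z_0=x$ and
\[
\hat z_p=\check z^u(\tau_p)+\frac{Y_N(\tau_p)-Y_N(\tau_p-\delta_N)}{C\delta_N}.
\]
Since $u$ is bounded, \eqref{Y} gives $\E|\hat z_p-z^u(\tau_p)|\le K(r_N/\delta_N+\sqrt{\delta_N})\to0$. If $u\to u^*$ in mean square on $(0,\tau_p]$, it follows that $\hat z_p\to z^{u^*}(\tau_p)$ in probability. As $\varphi_p$ is bounded and continuous, the convergence extends to $(0,\tau_{p+1}]$. By induction $J(u)\to J(u^*)\le V_f+\epsilon$. Lemma \ref{approx} yields $\liminf\varepsilon_N^d\ge V_p-V_f-\epsilon$.

The last assertion follows from (i), and from (ii) applied along a subsequence.
\end{proof}

\begin{remark}
The condition $C\ne0$ cannot be dropped from (ii). If $C=\tD=0$, then $(e_1,\dots,e_N,Z)$ is independent of $W$ and of the controls, and $Z$ is symmetric in the agents. Hence $\E[e_1(t)\mid W,Z]=\E[e^{(N)}(t)\mid Z]$. By \eqref{gain} and \eqref{reduce}, $\varepsilon_N^c=O(N^{-1/2})$ for every $M$.
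\end{remark}

\subsection{Control Unconstrained Case: The Critical Regime}
In this subsection and the next we assume

\smallskip
\noindent(H4) $\Gamma=\R$, $\tD=0$, $\ts\ne0$ and $C\ne0$.
\smallskip

\noindent Then (H1) holds by Remark \ref{H1}, and (H2) is immediate. Let $P\ge0$ solve the standard Riccati equation
\[
\dot P+(2A+C^2)P+Q-\Theta=0,\qquad P(T)=G,
\]
where
\[
\widetilde R=R+D^2P,\qquad\Psi=(B+CD)P/\widetilde R,\qquad\Theta=\widetilde R\Psi^2.
\]
Completion of squares \cite[Chapter 6]{YZ} gives a bounded deterministic function $\psi$ such that, for every control $u$,
\begin{equation}\label{square}
J(u)=V_f+\frac12\E\int_0^T\widetilde R\,\big(u+\Psi(\check z^u+e_1)+\psi\big)^2dt.
\end{equation}
Here we used that $e^u=e_1$ for all $u$. Likewise, whatever the agents do, $X^1+X^2$ is the response to $(\ts d\tW_j)_j$. So $Z$ and the filtration
\[
\mathcal I_t=\mathcal G_t\vee\sigma(Z_k:t_k<t)
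\]
do not depend on the strategies. By \eqref{release} and induction, centralized strategies produce $\mathcal I$-adapted controls. Conversely, an agent who knows the strategies in use recovers $Z_1,Z_2,\dots$ from \eqref{release}, and can implement any $\mathcal I$-adapted control. Put
\[
\hat e_j(t)=\E[e_j(t)\mid\mathcal I_t],\qquad\gamma^N(t)=\E|e_1(t)-\hat e_1(t)|^2,\qquad\gamma_0(t)=\E e_1(t)^2.
\]
By \eqref{square}, the best $\mathcal I$-adapted control is the feedback $u=-\Psi(\check z^u+\hat e_1)-\psi$. The control $\bar u_1$ is the same feedback with $\hat e_1$ replaced by $0$. Their costs are
\begin{equation}\label{values}
V^N=V_f+\frac12\int_0^T\Theta\gamma^Ndt,\qquad V_p=V_f+\frac12\int_0^T\Theta\gamma_0\,dt.
\end{equation}

It remains to find the limit of $\gamma^N$. Let $c=C/\ts$, and define a random element of $L^2(0,T)$ by
\[
\phi(s)=\ts\,\mathcal E(s)\,\mathcal E(\cdot)^{-1}1_{[0,s]}(\cdot).
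\]
Given $W_1$, $e_1(s)$ is the Wiener integral of $\phi(s)$ against $\tW_1$. All moments of $|\phi(s)|$ are bounded in $s$. Fix $t\in(0,T]$. For a bounded measurable $\rho\ge0$ on $[0,t]$, set
\begin{equation}\label{m}
\mathsf R_\rho=\Big(I+c^2\int_0^t\rho(r)\,\phi(r)\otimes\phi(r)\,dr\Big)^{-1},\qquad m_\rho(s)=\E\langle\mathsf R_\rho\phi(s),\phi(s)\rangle.
\end{equation}
By Gaussian conditioning, $m_\rho(s)$ is the least mean square error in estimating $e_1(s)$ from $W_1$ and the signal
\begin{equation}\label{signal}
dO(r)=c\sqrt{\rho(r)}\,e_1(r)\,dr+dW_0(r),\qquad0\le r\le t,
\end{equation}
where $W_0$ is an independent Brownian motion. For $\kappa\in(0,\infty)$ we introduce the \emph{precision equation}
\begin{equation}\label{fixed}
\rho(s)=\frac\kappa{1+c^2m_\rho(s)},\qquad0\le s\le t.
\end{equation}
The denominator is the normalized noise in a release. The term $1$ comes from the $\tW_j$, and $c^2m_\rho$ from the part of the other agents' states that is still unknown at time $t$. In particular the solution depends on $t$: later releases change what earlier ones are worth.

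Theorem \ref{wellposed} below shows that \eqref{fixed} has a unique solution $\rho$. We define
\[
\gamma_\kappa(t)=m_\rho(t),\qquad\gamma_\infty(t)=0.
\]
The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{filter}
Let \textup{(H4)} hold. If $\kappa_N\to\kappa\in(0,\infty)$, then $\gamma^N(t)\to\gamma_\kappa(t)$ for every $t\in(0,T]$.
\end{lemma}

\begin{theorem}\label{critical}
Let \textup{(H4)} hold. If $M/(NT)\to\kappa\in[0,\infty]$, then
\[
\varepsilon_N^c\longrightarrow\varepsilon(\kappa):=\frac12\int_0^T\frac{(B+CD)^2P(t)^2}{R+D^2P(t)}\,\big(\gamma_0(t)-\gamma_\kappa(t)\big)\,dt.
\]
\end{theorem}
\begin{proof}
By \eqref{reduce}, $\varepsilon_N^c=V_p-V^N+O(N^{-1/2})$. For $0<\kappa<\infty$, use \eqref{values}, Lemma \ref{filter} and dominated convergence, noting $0\le\gamma^N\le\gamma_0$. The cases $\kappa=0$ and $\kappa=\infty$ are Theorem \ref{threshold}(i) and (iii).
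\end{proof}

We next restore the equilibrium property. If all agents react to the releases, a deviating agent might move the population by manipulating them. We prevent this by truncating and centering the reactions. Let
\[
w_j=-\Psi(q_j+\hat e_j),\qquad dq_j=(Aq_j+Bw_j)dt+(Cq_j+Dw_j)dW_j,\qquad q_j(0)=0,
\]
so that $J(\bar u_1+w_1)=V^N$. With $\lambda=N^{1/4}$, set
\begin{equation}\label{new}
u_j^*=\bar u_j+v_j,\qquad v_j=\pi_\lambda(w_j)-\frac1N\sum_{i=1}^N\pi_\lambda(w_i).
\end{equation}
We regard \eqref{new} as a profile of centralized strategies. Each $w_i$ is a fixed non-anticipative function of $(W,Z)$, and all agents compute $Z$ from \eqref{release} as if nobody deviated.

\begin{theorem}\label{restored}
Let \textup{(H4)} hold. For every $N\ge2$ and $M\ge1$, the profile \eqref{new} is a $KN^{-1/4}$-Nash equilibrium. If $M/(NT)\to\kappa\in[0,\infty]$, the cost of each agent tends to $V_p-\varepsilon(\kappa)$.
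\end{theorem}
\begin{proof}
Whatever values are released, $|v_j|\le2\lambda$ and $\sum_{j=1}^Nv_j=0$. So Lemma \ref{approx} applies under every deviation of agent $1$ with $\|u\|\le K_0$, and other deviations are unprofitable. The control $u$ is $\mathcal I$-adapted, hence
\[
\mathcal J_1\ge J(u)-KN^{-1/4}\ge V^N-KN^{-1/4}.
\]
Suppose now that nobody deviates. Jensen's inequality gives $\E\hat e_j^4\le K$ and $\E|\hat e^{(N)}|^2\le\E|e^{(N)}|^2\le K/N$. The linear equations for $q_j$ and $q^{(N)}$ then give $\E w_j^4\le K$ and $\|w^{(N)}\|^2\le K/N$. Thus $\|\pi_\lambda(w_j)-w_j\|\le K/\lambda$ and $\|v_1-w_1\|\le KN^{-1/4}$. By Lemma \ref{approx}, $\mathcal J_1=V^N+O(N^{-1/4})$. The same argument applies to every agent. Finally, $V^N\to V_p-\varepsilon(\kappa)$ by Theorem \ref{critical}.
\end{proof}

\subsection{Well-posedness of the Precision Equation}
Put $\bar\gamma=\max_{[0,T]}\gamma_0$ and $\vartheta=c^2\bar\gamma/(1+c^2\bar\gamma)<1$. Let $\mathcal T_\kappa\rho$ denote the right side of \eqref{fixed}, and let $d(\rho,\rho')=\sup_{[0,t]}|\log(\rho/\rho')|$.

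\begin{theorem}\label{wellposed}
Let \textup{(H4)} hold, and let $t\in(0,T]$ and $\kappa\in(0,\infty)$. Then $\mathcal T_\kappa$ is a $\vartheta$-contraction for $d$, and \eqref{fixed} has a unique nonnegative bounded measurable solution. The number $\gamma_\kappa(t)$ is strictly decreasing in $\kappa$, and $\gamma_\kappa(t)\le K\kappa^{-1/2}$ with $K$ independent of $t$ and $\kappa$. As $\kappa\to0$, uniformly in $t$,
\begin{equation}\label{small}
\gamma_0(t)-\gamma_\kappa(t)=\frac{\kappa C^2}3\int_0^t\frac{e^{(2A+C^2)(t-s)}\,\E e_1(s)^4}{\ts^2+C^2\gamma_0(s)}\,ds+O(\kappa^2).
\end{equation}
\end{theorem}
\begin{proof}
Since $0\le m_\rho\le\bar\gamma$, the map $\mathcal T_\kappa$ takes values in the set of measurable functions from $[0,t]$ to $[(1-\vartheta)\kappa,\kappa]$. This set is complete for $d$. If $d(\rho,\rho')\le a$, then $e^{-a}\mathsf R_\rho\le\mathsf R_{\rho'}\le e^a\mathsf R_\rho$, so $e^{-a}m_\rho\le m_{\rho'}\le e^am_\rho$. The function $y\mapsto\log(1+c^2e^y)$ has derivative at most $\vartheta$ for $e^y\le\bar\gamma$. Hence $d(\mathcal T_\kappa\rho,\mathcal T_\kappa\rho')\le\vartheta a$, and there is a unique solution $\rho$.

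Let $\rho'$ be the solution for some $\kappa'>\kappa$. The map $\mathcal T_{\kappa'}$ preserves order, and $\mathcal T_{\kappa'}\rho=(\kappa'/\kappa)\rho$. Iterating gives $\rho'\ge(\kappa'/\kappa)\rho$, so $\mathsf R_{\rho'}\le\mathsf R_\rho$. Suppose that the two quadratic forms agree at $\phi(t)$ for some path of $W_1$. Then $f:=\mathsf R_\rho\phi(t)=\mathsf R_{\rho'}\phi(t)$, so $\int_0^t(\rho'-\rho)\langle f,\phi(s)\rangle^2ds=0$. Continuity of $\phi$ gives $\langle f,\phi(t)\rangle=0$, which is impossible since $\phi(t)\ne0$. Therefore $\gamma_{\kappa'}(t)<\gamma_\kappa(t)$.

Let $\delta=\kappa^{-1/2}$. If $t\le\delta$, then $\gamma_\kappa(t)\le\gamma_0(t)\le K\delta$. Otherwise, estimate $e_1(t)$ from \eqref{signal} by $(c\delta)^{-1}\int_{t-\delta}^t\rho^{-1/2}dO$. The mean square error is at most $K(\delta+(\kappa\delta)^{-1})$, which proves the upper bound.

Finally, write $\mathsf R_\rho=(I+\mathsf T)^{-1}$. Then $0\le\mathsf R_\rho-(I-\mathsf T)\le\mathsf T^2$, and $\mathsf T$ has norm at most $\kappa c^2\int_0^T|\phi|^2ds$. It follows that $\rho=\kappa/(1+c^2\gamma_0)+O(\kappa^2)$ and
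\[
\gamma_0(t)-\gamma_\kappa(t)=c^2\int_0^t\rho(s)\,\E\langle\phi(s),\phi(t)\rangle^2ds+O(\kappa^2).
\]
For $s\le t$ we have $\langle\phi(s),\phi(t)\rangle=|\phi(s)|^2\,\mathcal E(t)/\mathcal E(s)$. The two factors are independent, with second moments $\frac13\E e_1(s)^4$ and $e^{(2A+C^2)(t-s)}$. This gives \eqref{small}.
\end{proof}

\section{Applications}\label{sec4}
We return to Example \ref{ex}. Suppose first that banks can borrow from the central bank but cannot lend to it.

\begin{theorem}
Let $\Gamma=[0,\infty)$, $B,C,\ts>0$, $D,\tD\ge0$ and $Q+G>0$. Let \textup{(H1)} hold with $\|\bar u_1\|>0$. Then $(\bar u_1,\dots,\bar u_N)$ is an $\varepsilon_N$-Nash equilibrium for some $\varepsilon_N\to0$ if and only if $M/N\to0$.
\end{theorem}
\begin{proof}
Here $\eta_1\ge\ts>0$ and $B+CD>0$, and $\bar u_1>0$ on a set of positive measure. So (H2) and (H3) hold, and Theorem \ref{threshold} applies.
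\end{proof}

The condition $\|\bar u_1\|>0$ says that some borrowing takes place. It is automatic if, for example, $D=\tD=0$, $G>0$ and $Cx+\sigma\ne0$. Indeed, $\bar u_1=0$ would force $p\ge0$ in the proof of Lemma \ref{expand}, whereas $p(T)$ is centered and not constant.

For an explicit case, assume (H4) and take
\[
x=b=\sigma=D=0,\qquad2A+C^2=0,\qquad B,Q>0,\qquad G=\sqrt{QR}/B.
\]
Then (H1) holds with $l=\bar u_1=0$. We have $P\equiv G$, $\Theta\equiv Q$ and $\gamma_0(t)=\ts^2t$, and It\^o's formula gives $\E e_1(s)^4=3\ts^4(e^{4C^2s}-1-4C^2s)/(8C^4)$. Therefore
\[
V_f=\frac{\ts^2GT}2,\qquad\varepsilon(\infty)=V_p-V_f=\frac{\ts^2QT^2}4,
\]
and, as $\kappa\to0$,
\[
\varepsilon(\kappa)=\frac{\kappa Q\ts^2}{16C^2}\int_0^T(T-s)\frac{e^{4C^2s}-1-4C^2s}{1+C^2s}\,ds+O(\kappa^2).
\]
When $M/N\to\infty$, a bank that uses only its own $W_i$ and the releases saves, in the limit, the fraction $QT/(QT+2G)$ of its cost. This fraction is close to $1$ on a long horizon.

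\section{Conclusions}\label{sec5}
In the scalar inter-bank model, the state average can carry information of order one about every individual state although its limit is deterministic. Under (H1)--(H3), the partial information strategies remain asymptotically Nash exactly when the number of releases is $o(N)$. Under (H4), the precision equation describes the whole transition for centralized deviations, and a centralized modification of the strategies restores the equilibrium. We have not determined the limit of the decentralized error $\varepsilon_N^d$ when $M\asymp N$; under (H1) and (H3) we have shown that it stays away from zero. Vector-valued states, and unobserved diffusion terms that depend on the state, are not covered.

\appendix
\section{Appendix}\label{app}
We prove Lemma \ref{filter}. Fix $t$, and let $M'\le KN$ be the number of releases before $t$. From now on $Z=(Z_k)_{k\le M'}$. Fix an integer $n\ge1$, and put $\tau_p=pt/n$ for $0\le p\le n$ and $\delta=n^{-1}+h+N^{-1}$. For $0\le p<n$, we say that $k$ is in block $p$ if $t_{k-1}\in[\tau_p,\tau_{p+1})$. Let $E_p$ be the coordinate projection of $\R^{M'}$ onto block $p$. Then $N^{-1}\tr E_p\to\kappa t/n$. Constants $K$ do not depend on $n$.

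\smallskip
\emph{Step 1: a simpler observation.} Let $\tW_0$ be a further independent Brownian motion, and set
\[
\overline W=N^{-1/2}\sum_{j=1}^N\tW_j,\qquad\tW_j'=\tW_j+N^{-1/2}(\tW_0-\overline W).
\]
Computing covariances shows that $\overline W,\tW_1',\dots,\tW_N'$ are independent Brownian motions, independent of $W$. Define $e_j'$ as $e_j$ with $\tW_j'$ in place of $\tW_j$. Let $\xi_k$ and $\omega_{jk}$ be the increments of $\overline W$ and $W_j$ over $I_k$, divided by $\sqrt h$. For $k$ in block $p$, put
\[
Z_k'=\xi_k+\frac c{\sqrt N}\sum_j\omega_{jk}e_j'(\tau_p)=\frac1{\sqrt{Nh}}\sum_j\int_{I_k}\big(c\,e_j'(\tau_p)\,dW_j+d\tW_j\big).
\]
Let $y=X^1+X^2$. Since $\E|y^{(N)}|^2\le K/N$, linear estimates give $\E|y_j-e_j|^2+\E|e_j-e_j'|^2\le K/N$. Also $\E|e_j(s)-e_j(s')|^2\le K|s-s'|$ and $|\beta-1|\le Kh$. Put $f_j=e_j'(\tau_{n-1})$. By \eqref{Delta} and the It\^o isometry,
\begin{equation}\label{close}
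\E|Z_k/\ts-Z_k'|^2\le K\delta,\qquad\E|e_j(t)-f_j|^2\le K\delta.
\end{equation}

\emph{Step 2: comparison of the filters.} Given $W$, all variables in \eqref{close} lie in one Gaussian Hilbert space, whose norm we denote by $|\cdot|_W$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the spans of $Z$ and $Z'$. The increments of $W$ after $t$ are independent of $\mathcal F_t$, so $\gamma^N(t)=\E|(I-\Pi)e_1(t)|_W^2$.

We have $\operatorname{Cov}(Z'\mid W)\ge I$. Hence $\operatorname{rank}\Pi'=M'\ge\operatorname{rank}\Pi$ and $\Pi'\le\sum_kZ_k'\otimes Z_k'$. It follows that
\[
|\Pi-\Pi'|_{HS}^2\le2\tr\big((I-\Pi)\Pi'\big)\le2\sum_k|(I-\Pi)Z_k'|_W^2\le2\sum_k|Z_k'-Z_k/\ts|_W^2.
\]
The expectation of the right side is at most $KN\delta$. The $f_j$ are orthogonal given $W$, and the agents are exchangeable. Therefore
\begin{align*}
\big|\E|\Pi f_1|_W^2-\E|\Pi'f_1|_W^2\big|&=\frac1N\Big|\E\tr\Big((\Pi-\Pi')\sum_jf_j\otimes f_j\Big)\Big|\\
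&\le\frac1N(KN\delta)^{1/2}\Big(\sum_j\E|f_j|_W^4\Big)^{1/2}\le K\sqrt\delta.
\end{align*}
Together with \eqref{close}, this gives
\begin{equation}\label{compare}
\big|\gamma^N(t)-\E\operatorname{Var}(f_1\mid W,Z')\big|\le K\sqrt\delta.
\end{equation}

\emph{Step 3: the limit $N\to\infty$ for fixed $n$.} Let $\mathbf e_j=(e_j'(\tau_p))_{p<n}$ and $\Sigma_j=\operatorname{Cov}(\mathbf e_j\mid W)$. Let $S_j$ be the $M'\times n$ matrix with columns $cN^{-1/2}E_p\omega_j$, where $\omega_j=(\omega_{jk})_k$. Both $\Sigma_j$ and $S_j$ depend only on $W_j$, and $Z'=\xi+\sum_jS_j\mathbf e_j$. Put
\[
\mathbf G=\Big(I+\sum_iS_i\Sigma_iS_i^\top\Big)^{-1},\qquad\mathbf G_j=\Big(I+\sum_{i\ne j}S_i\Sigma_iS_i^\top\Big)^{-1},\qquad a_j=S_j^\top\mathbf G_jS_j.
\]
Gaussian conditioning gives
\[
\operatorname{Cov}(\mathbf e_j\mid W,Z')=\mathcal P(\Sigma_j,a_j),\qquad\mathcal P(\Sigma,a):=(I+\Sigma a)^{-1}\Sigma=\Sigma^{1/2}(I+\Sigma^{1/2}a\Sigma^{1/2})^{-1}\Sigma^{1/2}.
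\]
For $a,a'\ge0$, in operator norm,
\begin{equation}\label{lip}
|\mathcal P(\Sigma,a)|\le|\Sigma|,\qquad|\mathcal P(\Sigma,a)-\mathcal P(\Sigma,a')|\le|\Sigma|^2|a-a'|.
\end{equation}
Since $\mathbf GS_j=\mathbf G_jS_j(I+\Sigma_ja_j)^{-1}$, we have $I=\mathbf G+\sum_j\mathbf G_jS_j\mathcal P(\Sigma_j,a_j)S_j^\top$. Multiply by $E_p$ and take the expected trace. The matrix $S_j^\top E_p$ retains only row $p$ of $S_j^\top$, so
\begin{equation}\label{trace}
\frac1N\tr E_p=g_p^N+\E\big(a_1\mathcal P(\Sigma_1,a_1)\big)_{pp},\qquad g_p^N:=\frac1N\E\tr(E_p\mathbf G).
\end{equation}

We show that $a_1$ concentrates. The standard Gaussian vector $\omega_1$ is independent of $\mathbf G_1$, and $0\le\mathbf G_1\le I$. Given $\mathbf G_1$, the entry $(a_1)_{pq}=c^2N^{-1}\omega_1^\top E_p\mathbf G_1E_q\omega_1$ thus has mean $1_{p=q}c^2N^{-1}\tr(E_p\mathbf G_1)$ and variance at most $2c^4M'/N^2$. Moreover $0\le\mathbf G_j-\mathbf G\le I$, and this difference has rank at most $n$. So $|\tr E_p(\mathbf G_j-\mathbf G)|\le n$. The Efron--Stein inequality for the independent paths $W_j$ gives $\operatorname{Var}(N^{-1}\tr E_p\mathbf G)\le n^2/N$. Hence $a_1-c^2\operatorname{diag}(g^N)\to0$ in $L^2$.

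The vectors $g^N$ are bounded. Take any subsequence along which $g^N\to g$. The matrix $\Sigma_1=(\langle\phi(\tau_p),\phi(\tau_q)\rangle)_{p,q}$ has all moments and does not depend on $N$. By \eqref{lip} and the Cauchy--Schwarz inequality we may pass to the limit in \eqref{trace}; no independence between $\Sigma_1$ and $a_1$ is needed. With $m_p=\E\,\mathcal P(\Sigma_1,c^2\operatorname{diag}g)_{pp}$, we obtain
\begin{equation}\label{block}
\frac{\kappa t}n=g_p(1+c^2m_p),\qquad\E\operatorname{Var}(f_1\mid W,Z')\longrightarrow m_{n-1}.
\end{equation}

\emph{Step 4: the limit $n\to\infty$.} Let $\phi^n$, $\rho^n$ and $m^n$ be the step functions equal to $\phi(\tau_p)$, $ng_p/t$ and $m_p$ on $[\tau_p,\tau_{p+1})$, the last interval being closed. Then $m^n$ is given by \eqref{m} with $(\phi^n,\rho^n)$ in place of $(\phi,\rho)$. By \eqref{block}, $\rho^n=\kappa/(1+c^2m^n)\le\kappa$.

Put $b_n(s)=|\phi(s)-\phi^n(s)|\,(|\phi(s)|+|\phi^n(s)|)$. The resolvent identity gives
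\[
|m^n(s)-m_{\rho^n}(s)|\le\E b_n(s)+\kappa c^2\,\E\Big[|\phi(s)|^2\int_0^tb_n(r)\,dr\Big]\le Kn^{-1/2},
\]
where we used $\E|\phi(s)-\phi(s')|^2=\E|e_1(s)-e_1(s')|^2\le K|s-s'|$. Thus $d(\rho^n,\mathcal T_\kappa\rho^n)\le Kn^{-1/2}$. Let $\rho$ solve \eqref{fixed}. The contraction in Theorem \ref{wellposed} gives $d(\rho^n,\rho)\le Kn^{-1/2}/(1-\vartheta)$, and hence $|m_{n-1}-m_\rho(t)|\le Kn^{-1/2}$. This holds for every subsequential limit $g$. By \eqref{compare} and \eqref{block},
\[
\limsup_{N\to\infty}|\gamma^N(t)-\gamma_\kappa(t)|\le Kn^{-1/2}.
\]
Since $n$ is arbitrary, Lemma \ref{filter} follows.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{CFS} R. Carmona, J.-P. Fouque and L.-H. Sun, Mean field games and systemic risk, \emph{Commun. Math. Sci.} 13 (2015), 911--933.
\bibitem{CP} T. M. Cover and S. Pombra, Gaussian feedback capacity, \emph{IEEE Trans. Inform. Theory} 35 (1989), 37--43.
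\bibitem{CKX} D. Crisan, M. Kouritzin and J. Xiong, Nonlinear filtering with signal dependent observation noise, \emph{Electron. J. Probab.} 14 (2009), 1863--1883.
\bibitem{FC} D. Firoozi and P. E. Caines, $\epsilon$-Nash equilibria for major minor LQG mean field games with partial observations of all agents, arXiv:1810.04369.
\bibitem{HHL} Y. Hu, J. Huang and X. Li, Linear quadratic mean field game with control input constraint, \emph{ESAIM Control Optim. Calc. Var.} 24 (2018), 901--919.
\bibitem{HW} J. Huang and S. Wang, Dynamic optimization of large-population systems with partial information, \emph{J. Optim. Theory Appl.} 168 (2016), 231--245.
\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006), 221--251.
\bibitem{La} D. Lacker, On the convergence of closed-loop Nash equilibria to the mean field game limit, arXiv:1808.02745.
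\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007), 229--260.
\bibitem{LNW} M. Li, T. Nie and Z. Wu, Linear-quadratic large-population problem with partial information: Hamiltonian approach and Riccati approach, arXiv:2203.10481.
\bibitem{MP} V. A. Marchenko and L. A. Pastur, Distribution of eigenvalues for some sets of random matrices, \emph{Math. USSR-Sb.} 1 (1967), 457--483.
\bibitem{SBR} N. Saldi, T. Ba\c{s}ar and M. Raginsky, Approximate Nash equilibria in partially observed stochastic games with mean-field interactions, arXiv:1705.02036.
\bibitem{SC} N. \c{S}en and P. E. Caines, Mean field game theory for agents with individual-state partial observations, arXiv:1708.07171.
\bibitem{SB} J. W. Silverstein and Z. D. Bai, On the empirical distribution of eigenvalues of a class of large dimensional random matrices, \emph{J. Multivariate Anal.} 54 (1995), 175--192.
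\bibitem{TH} D. N. C. Tse and S. V. Hanly, Linear multiuser receivers: effective interference, effective bandwidth and user capacity, \emph{IEEE Trans. Inform. Theory} 45 (1999), 641--657.
\bibitem{VH} A. Vakili and B. Hassibi, On the steady-state performance of Kalman filtering with intermittent observations for stable systems, \emph{Proc. 48th IEEE Conference on Decision and Control}, 2009.
\bibitem{Ya} R. D. Yates, A framework for uplink power control in cellular radio systems, \emph{IEEE J. Sel. Areas Commun.} 13 (1995), 1341--1347.
\bibitem{YZ} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, New York, 1999.
\end{thebibliography}
\end{document}
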